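\documentclass[prl,twocolumn]{revtex4}

\usepackage{amsmath,amsfonts,amssymb,bbm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A One-Bond Proof of the Certificate for Heralded Quantum State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the fidelity certificate that Flammia, Gross,
Bartlett and Somma introduced for matrix product state tomography. If the
angle parameter $\gamma$ of the estimate's parent Hamiltonian is below
$1/2$, nearest-neighbor data bound the weight of any state outside the
ground space, with the original constant. For an injective estimate this
bounds the fidelity. The proof examines an excited eigenvector at the
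single bond that it violates most. It needs no squared Hamiltonian, no
anticommutator inequality and no normal form for pairs of projections. We
also correct the original invertibility hypothesis, which does not ensure
a unique ground state, and show that $\gamma$ decays exponentially with
the block length for uniformly injective tensors in standard form.
\end{abstract}

\maketitle

A state of many qudits has exponentially many parameters. A tomographic
scheme that measures only polynomially many must either assume something
about the state or be able to check its own answer. Flammia, Gross,
Bartlett and Somma \cite{FGBS} showed how to carry out such a check when
the answer is a matrix product state (MPS). Their \emph{heralded MPS
tomography} (H-MPS) makes no assumption about the state in the laboratory.

The setting is as follows. Runs of neighboring qudits are merged into
sites, leaving a chain of $n\geq3$ sites of dimension $d$. Let $\rho$ be
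the unknown state and $\rho_j$ its reduction to sites $j,j+1$. Local
tomography supplies Hermitian estimates $\sigma_j$ with
\begin{equation}\label{eq:data}
  \|\rho_j-\sigma_j\|_{\rm tr}\leq\epsilon_j .
\end{equation}
From these data H-MPS either reports failure, or returns an MPS
$\ket\Psi$ and a number $\tau$ with the guarantee
\begin{equation}\label{eq:fidelity}
  F(\ket\Psi,\rho)^2=\bra\Psi\rho\ket\Psi\geq1-\tau .
\end{equation}

The guarantee rests on a lower bound for the spectral gap of a sum of
projections $H=\sum_jh_j$. The usual proof, which goes back to Fannes,
Nachtergaele and Werner \cite{FNW}, has three steps. One recasts the gap
as an operator inequality $H^2\geq\lambda H$. One proves a second operator
inequality, for the anticommutator of neighboring terms. Finally one
expands $H^2$ and sums that inequality along the chain. In
Ref.~\cite{FGBS}, and in the recent simplified treatment of MPS gaps in
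Ref.~\cite{RMS}, the second step uses the simultaneous block
diagonalization of two projections.

Here we replace the three steps by one inner product. Given an eigenvector
$v$ of $H$, we pick the $j$ for which $h_jv$ is longest and pair the
eigenvalue equation with $h_jv$. That bond contributes $1$, and only its
two neighbors can contribute anything negative. The proof of the
certificate uses nothing beyond the spectral theorem and the
Cauchy--Schwarz inequality. After giving it, we explain why one hypothesis
of Ref.~\cite{FGBS} has to be corrected, and we estimate the block length
at which the certificate applies.

We first fix notation. An MPS of bond dimension $D$ is a unit vector
\begin{equation}\label{eq:mps}
  \ket\Psi\propto\sum_{s_1,\dots,s_n}
  \Tr[A_1^{s_1}\cdots A_n^{s_n}]\,\ket{s_1,\dots,s_n},
\end{equation}
where $A_j^s$ is a $D_{j-1}\times D_j$ matrix, $D_j\leq D$ and $D_0=D_n$.
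On an \emph{open chain}, $D_0=1$ and the bonds are $j=1,\dots,n-1$. On a
\emph{ring}, there is also a bond $j=n$, and indices are read modulo $n$.
We regard each tensor as a linear map
$A_j:\CC^{D_{j-1}}\otimes\CC^{D_j}\to\CC^d$, given by
$A_j\ket{a,b}=\sum_s(A_j^s)_{ab}\ket s$. Then (\ref{eq:mps}) reads
\begin{equation}\label{eq:bonds}
  \Psi\propto(A_1\otimes\cdots\otimes A_n)\,\Omega,
  \qquad \Omega=\bigotimes_j\omega_j,
\end{equation}
where $\omega_j=\sum_b\ket{b,b}$ joins the right factor of site $j$ to the
left factor of site $j+1$.

\paragraph{The H-MPS certificate.}
Let $\ket\Psi$ be an estimate, obtained by any method. For each bond $j$,
let $h_j$ project onto the kernel of the reduction of $\ket\Psi$ to sites
$j,j+1$. The parent Hamiltonian is $H=\sum_jh_j$, and $H\Psi=0$. Let
$\gamma_j^2$ be the largest eigenvalue of $h_jh_{j+1}h_j$ other than $1$,
with $\gamma_j\geq0$. The order of the two projections does not matter,
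since $TT^\dagger$ and $T^\dagger T$ have the same eigenvalues for
$T=h_jh_{j+1}$. Put
\begin{equation}\label{eq:tau}
  \gamma=\max_j\gamma_j,\qquad
  \tau=\frac{\sum_j(\Tr[h_j\sigma_j]+\epsilon_j)}{1-2\gamma}.
\end{equation}
These are the quantities of Ref.~\cite{FGBS}. They involve only matrices
on three sites and can be computed in time polynomial in $n$, $d$ and $D$.

\medskip
\noindent\textbf{Theorem.}
\emph{Suppose $\gamma<1/2$, and let $\Pi$ project onto $\ker H$.}

\emph{(a) Every state $\rho$ satisfying (\ref{eq:data}) obeys
$\Tr[\Pi\rho]\geq1-\tau$.}

\emph{(b) If the maps $A_j$ are injective, then $\Pi=\ket\Psi\bra\Psi$,
so that (a) is the fidelity bound (\ref{eq:fidelity}). On an open chain,
$A_1$ and $A_n$ need not be injective.}
\medskip

\emph{Proof of (a).}
Let $Hv=\lambda v$ with $v\neq0$ and $\lambda>0$. Choose $j$ to maximize
$\|h_jv\|$, and scale $v$ so that $x=h_jv$ is a unit vector. Then
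$\ip xv=1$, and hence
\begin{equation}\label{eq:onebond}
  \lambda=\ip x{Hv}=1+\sum_{i\neq j}\ip x{h_iv}.
\end{equation}
If $i$ is not a neighbor of $j$, then $h_i$ commutes with $h_j$ and its
term is $\|h_ix\|^2\geq0$.

If $i=j\pm1$, write $x=a+b$, where $a$ is the component of $x$ in the
eigenspace of $h_jh_ih_j$ for the eigenvalue $1$. Both projections fix
$a$, so $\ip a{h_iv}=\ip a{h_jv}=\|a\|^2$. The remainder $b$ is fixed by
$h_j$ and orthogonal to that eigenspace, so
$\|h_ib\|^2=\ip b{h_jh_ih_jb}\leq\gamma^2$. Since $\|h_iv\|\leq1$ by the
choice of $j$,
\begin{equation}\label{eq:neighbor}
  \operatorname{Re}\ip x{h_iv}
  =\|a\|^2+\operatorname{Re}\ip{h_ib}{h_iv}\geq-\gamma .
\end{equation}
There are at most two neighbors, so $\lambda\geq1-2\gamma$. Therefore
\begin{equation*}
  (1-2\gamma)(1-\Tr[\Pi\rho])\leq\Tr[H\rho]
  \leq\sum_j(\Tr[h_j\sigma_j]+\epsilon_j),
\end{equation*}
where the last step is (\ref{eq:data}). \hfill$\square$

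\smallskip
\emph{Proof of (b).}
By (\ref{eq:bonds}), on sites $j,j+1$ we have
\begin{equation}\label{eq:support}
  \ker h_j\subseteq(A_j\otimes A_{j+1})
  \big(\CC^{D_{j-1}}\otimes\omega_j\otimes\CC^{D_{j+1}}\big).
\end{equation}
Let $Hv=0$, so that $h_jv=0$ for all $j$. By (\ref{eq:support}), $v$ lies
in the range of $A_j$ at every site. Thus $v=(\bigotimes_jA_j)w$, where
$w$ is obtained from $v$ by applying left inverses of the $A_j$. Again by
(\ref{eq:support}), $w$ has each $\omega_j$ as a tensor factor. Hence
$w\propto\Omega$ and $v\propto\Psi$.

The form of the $\omega_j$ played no role. On an open chain we may
therefore first absorb $A_1$ into $\omega_1$ and $A_n$ into
$\omega_{n-1}$, leaving identity maps at the ends. \hfill$\square$

\paragraph{Degeneracy and the invertibility test.}
Part (a) allows any degeneracy. For a GHZ estimate, for instance,
$\gamma=0$ and it certifies the overlap with the span of
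$\ket{0,\dots,0}$ and $\ket{1,\dots,1}$. It also yields
(\ref{eq:fidelity}) whenever the ground state is unique, for whatever
reason. Nothing more can be asked: if $\ker H$ contains a state orthogonal
to $\Psi$, then exact data from that state give $\tau=0$ and $F=0$. So,
for $\gamma<1/2$, part (a) proves (\ref{eq:fidelity}) for every estimate
for which that guarantee is true.

Ref.~\cite{FGBS} infers uniqueness from a weaker test than the one in (b).
It asks for injectivity of the maps $\Gamma_j$, which are the tensors of
the merged pairs $j,j+1$. This is not sufficient. Take $n\geq5$, $d=3$,
$D=2$, and at every site
\begin{equation*}
  A^0=\ket0\bra+,\qquad A^1=\ket1\bra-,\qquad A^2=0,
\end{equation*}
where $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. This is the ring cluster state
with an unused third level. The four products $A^sA^t$ with
$s,t\in\{0,1\}$ are linearly independent, so every $\Gamma_j$ is
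injective. The two-site reductions are maximally mixed on the levels $0$
and $1$, so the $h_j$ are diagonal and $\gamma=0$. Exact data from
$\ket{0,\dots,0}$ then give $\tau=0$, although $F=2^{-n/2}$.

The example works with or without the closing term $h_n$, which
Ref.~\cite{FGBS} omits and which (b) needs on a ring. For open chains, the
hypothesis of (b) is the one adopted in the later paper \cite{Cramer}. The
repair only doubles the block length: for even $n$, an estimate that
passes the $\Gamma_j$ test has injective tensors once its sites are merged
in pairs.

\paragraph{Block length and running time.}
The proof of the Theorem is complete, and nothing in this section is
needed for it. It remains to see that $\gamma<1/2$ can be achieved.
Ref.~\cite{FGBS} remarks without proof that $\gamma$ decays exponentially
with the block length. We prove an explicit version, without translation
invariance.

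\medskip
\noindent\textbf{Proposition.}
\emph{Suppose that for all $j$ the tensors are in the standard form
$\sum_sA_j^s(A_j^s)^\dagger=\id$ and satisfy $A_j^\dagger A_j\geq\mu\id$,
with $\mu>0$. Merge the sites into three or more blocks, each of at least
$m\geq1$ consecutive sites. Then the merged tensors are injective, and the
parent Hamiltonian of the merged chain has}
\begin{equation}\label{eq:decay}
  \gamma\leq\frac{D}{2\mu}(1-\mu)^m .
\end{equation}

\emph{Proof.}
We first show that a merged tensor is nearly isometric, up to a change of
basis on one bond. For a linear map $\cE$ on matrices, define $G(\cE)$ by
$\bra{a',b'}G(\cE)\ket{a,b}=\bra a\cE(\ket b\bra{b'})\ket{a'}$. This is
the transposed Choi matrix. It is positive semidefinite exactly when $\cE$
is completely positive, and its trace is $\Tr\cE(\id)$.

The unital map $\cE_j(X)=\sum_sA_j^sX(A_j^s)^\dagger$ has
$G(\cE_j)=A_j^\dagger A_j$, and the map $X\mapsto\Tr[\Lambda X]\id$ has
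$G=\id\otimes\Lambda$. Hence $\cR_j(X)=\cE_j(X)-\mu\Tr[X]\id$ is
completely positive, with $\cR_j(\id)\leq(1-\mu)\id$. Label the sites of a
block $1,\dots,r$, where $r\geq m$. Expanding from the right and using
unitality gives
\begin{align*}
  \cE_1\cdots\cE_r(X)&=\Tr[\Lambda X]\,\id+\cR_1\cdots\cR_r(X),\\
  \Tr[\Lambda X]&=\mu\sum_{l=1}^r\Tr[\cR_{l+1}\cdots\cR_r(X)].
\end{align*}
The term $l=r$ shows that $\Lambda\geq\mu\id$. The matrix
$G(\cR_1\cdots\cR_r)$ is positive semidefinite with trace at most
$D(1-\mu)^m$. So if $A$ is the merged tensor and
$M=A(\id\otimes\Lambda^{-1/2})$, then
\begin{equation}\label{eq:kappa}
  \id\leq M^\dagger M\leq\kappa\id,\qquad
  \kappa=1+D(1-\mu)^m/\mu .
\end{equation}
In particular $A$ is injective.

Now consider the merged chain. There (\ref{eq:support}) is an equality,
because injective maps on the traced-out sites do not change the support
of a reduction. Take blocks $j,j+1,j+2$, and let $M$ belong to the middle
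one. By (\ref{eq:support}), $\ker h_j=MU$ and $\ker h_{j+1}=MV$, where the
subspace $U$ constrains only block $j$ and the left input of $M$, and $V$
constrains only the right input of $M$ and block $j+2$. The projections
onto $U$ and $V$ therefore commute.

Suppose $c=\gamma_j>0$. Take a unit vector $x$ with
$h_jh_{j+1}h_jx=c^2x$, and put $y=h_{j+1}x/c$. Then $\|y\|=1$,
$\ip xy=c$ and $h_jy=cx$. Thus $y-cx=Mu$ and $x-cy=Mw$ for some $u\in U$
and $w\in V$. Let $u',w'$ be the components of $u,w$ orthogonal to
$U\cap V$. They are orthogonal to each other, since the projections
commute. Moreover $x$ and $y$, and hence $M(u-w)$, are orthogonal to
$M(U\cap V)$. By (\ref{eq:kappa}),
\begin{align*}
  \|M(u-w)\|^2&\leq\|M(u'-w')\|^2\leq\kappa\|u'-w'\|^2\\
  &=\kappa\|u'+w'\|^2\leq\kappa\|M(u+w)\|^2 .
\end{align*}
Here $M(u-w)=(1+c)(y-x)$ and $M(u+w)=(1-c)(x+y)$. The inequality therefore
says $1+c\leq\kappa(1-c)$, so $c\leq(\kappa-1)/2$. \hfill$\square$

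\smallskip
Blocks of length $m\geq\mu^{-1}\ln(2D/\mu)$ thus give $\gamma\leq1/4$,
however long the chain is. If $\rho=\ket\Psi\bra\Psi$, then
$\tau\leq4\sum_j\epsilon_j$. For fixed $d$, $D$ and $\mu$, reaching
$\tau\leq\delta$ with high confidence therefore takes a number of copies
polynomial in $n$ and $1/\delta$.

With exact data from an injective MPS on an open chain, the estimate can
also be found in polynomial time, by the sweep that Ref.~\cite{FGBS}
adapts from Ref.~\cite{Bravyi}. The data determine the $h_j$. Let $S_l$ be
the common kernel of $h_1,\dots,h_{l-1}$ on the first $l$ sites. The proof
of (b) gives $\dim S_l\leq D$ for $l\geq2$. Each $S_{l+1}$ is the kernel
of $h_l$ inside $S_l\otimes\CC^d$, found by solving a linear system of
size polynomial in $d$ and $D$. The inclusions
$S_{l+1}\subseteq S_l\otimes\CC^d$ are MPS tensors for $\ket\Psi$.

\paragraph{Generalizations and outlook.}
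The proof of (a) used the geometry only to count neighbors. Take any
finite family of projections, each of which commutes with all but at most
$g$ others, and let $\gamma$ be the maximum over the non-commuting pairs.
Then (\ref{eq:onebond}) and (\ref{eq:neighbor}) show that every nonzero
eigenvalue of the sum is at least $1-g\gamma$.

One can also choose the bond with weights. On an open chain, maximize
$\|h_jv\|/w_j$ with $w_j=\sin(\pi j/n)$. The right side of
(\ref{eq:neighbor}) becomes $-\gamma w_i/w_j$, and so
\begin{equation*}
  \lambda\geq1-\gamma\,\frac{w_{j-1}+w_{j+1}}{w_j}
  =1-2\gamma\cos\frac\pi n .
\end{equation*}
This may replace $1-2\gamma$ in (\ref{eq:tau}), and it stays positive at
$\gamma=1/2$, where the original certificate is void.

We have not treated the extensions that Ref.~\cite{FGBS} only sketches,
namely resolving a degenerate ground space by further measurements and
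reconstructing mixed states and channels.

\paragraph{Note on related work.}
The certificate and the gap bound $1-2\gamma$ are due to
Refs.~\cite{FGBS,FNW}. Kassabov \cite{Kassabov} proved gap bounds in terms
of the matrix of pairwise angles for general families of subspaces,
including the type stated in the last section. Ref.~\cite{Cramer} shortens
the squaring argument by defining its constant through the anticommutator
inequality. That inequality must still be proved if one is to recover the
$\gamma$ of (\ref{eq:tau}).

Splitting off the common range of two projections, as in
(\ref{eq:neighbor}), is the standard way to handle the Friedrichs angle,
and it also underlies the anticommutator inequality of Ref.~\cite{FNW}.
Looking at the largest coordinate of an eigenvector is Gershgorin's idea
\cite{HJ}. Our contribution is to apply it to the numbers $\|h_jv\|$,
which makes the operator inequalities and the sum along the chain
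unnecessary. We are not aware of an earlier proof of this form.

The proof of (b) is the standard argument of inverting the tensors
\cite{PVWC,Review}, included for completeness. The Proposition combines
Doeblin's minorization argument for Markov chains with a version of
Wielandt's inequality for angles \cite{HJ}. Decay of $\gamma$ was proved
for translation-invariant states in Refs.~\cite{FNW,RMS}, and ergodic
site-dependent tensors are treated in Ref.~\cite{EMRS}.

\end{document}
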